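# A Constraint-Reduced Algorithm for Semidefinite Optimization with Doubly Logarithmic Convergence under an Eigenvalue Gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Constraint reduction for semidefinite programming (SDP) saves work by leaving out inactive diagonal blocks. Park showed that it is compatible with superlinear convergence under strict complementarity. We develop a constraint-reduced algorithm that needs no block structure, strict complementarity, nondegeneracy, or uniqueness. We assume that the SDP, of order $n$ with $m$ equations, has a primal-dual optimal pair, that the data and this pair are bounded by $R$, and that its dual slack has at most $k$ eigenvalues below $\rho$. Given these parameters, the algorithm solves the dual to accuracy $\epsilon$ through $\mathrm{poly}(m,k,\log(nR/\rho))\log\log(1/\epsilon)$ convex subproblems, each with a matrix inequality of order at most $(m+2)(k+1)$. For fixed $k$, a variant uses a total number of arithmetic operations polynomial in $n$, $m$, $\log(R/\rho)$, and $\log\log(1/\epsilon)$. Consequently, for fixed $k$ and integer data, the optimal value can be compared *exactly* with a rational number in polynomially many arithmetic operations, provided that $R$ and $1/\rho$ have polynomial bit length.

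**Keywords:** Semidefinite programming, Constraint reduction, Subspace methods, Degeneracy, Exact complexity.

**AMS Classification:** 90C22, 65K05, 90C60

## 1 Introduction

Constraint reduction rests on the expectation that the difficulty of an optimization problem lies in the constraints that are active at its solution. In semidefinite programming (SDP), the active part is the kernel of the optimal dual slack. This paper studies how much of the problem must be kept when that kernel is small, and how often the remainder must be examined.

Park and O'Leary [1] obtained a polynomial interior point method (IPM) that omits diagonal blocks from the Schur complement. Park [2] added superlinear convergence by repeating the corrector, following [3, 4]. His method needs many blocks to save work, and its rate is asymptotic and assumes strict complementarity. Recently, Mohammad-Nezhad et al. [5] proved superlinear convergence of an unreduced IPM without strict complementarity, under a predictor regularity condition. Their doubly logarithmic bound begins at a threshold that depends on the instance.

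Without blocks, one can compress the matrix to a subspace, as in the spectral bundle method [6]. Kangal et al. [7] proved superlinear convergence of a subspace method for a simple optimal eigenvalue with a nonsingular Hessian. Kangal and Mengi [8] treated multiple eigenvalues at a sharp minimum in one variable. Our reduced problem is of this type. Eliminating the positive part of the slack is also standard in second-order analysis [9].

A bound that is polynomial in $\log\log(1/\epsilon)$ from the first iteration has a further use, because it permits exact decisions about the optimal value. No polynomial algorithm is known for such decisions in general SDP, even with unit-cost arithmetic; see [10]. Porkolab and Khachiyan [11] gave one for fixed $m$ or fixed $n$, and the exact algorithm of [12] is polynomial in the same two cases. Fast general solvers such as [13] have bounds polynomial in $\log(1/\epsilon)$. For the trust-region subproblem, a doubly logarithmic bound is due to Ye [14].

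We assume a bounded optimal pair whose dual slack has at most $k$ eigenvalues below $\rho$, and we prove two results.

1. The SDP reduces to a doubly logarithmic number of problems of order at most $(m+2)(k+1)$. The other factors in the count are polynomial in $m$, $k$, and $\log(nR/\rho)$ (Theorem 4.1).
2. For fixed $k$, the entire arithmetic cost is polynomial in $n$, $m$, $\log(R/\rho)$, and $\log\log(1/\epsilon)$ (Theorem 5.1). Exact decisions then take polynomially many arithmetic operations, with both $m$ and $n$ unbounded (Corollary 5.1).

To our knowledge, both results are new. The difficulty is that the Hessian of the Lagrangian can have arbitrarily small eigenvalues, so the usual neighborhood of fast convergence has no useful size. We show that the error decreases superlinearly *between* consecutive eigenvalues of this Hessian and passes each of them only once.

Sect. 2 states the problem, and Sect. 3 describes the algorithm. Sect. 4 proves its convergence bounds. Sect. 5 treats fixed $k$ and exact decisions, and Sect. 6 concludes. Two proofs are deferred to the Appendix.

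## 2 Semidefinite Programming with an Eigenvalue Gap

Table 1 lists our notation. An *operation* is an exact addition, subtraction, multiplication, division, or comparison of real numbers. We consider

$$\text{Primal SDP:}\qquad \min_X\ C\bullet X\quad\text{s.t. } A_i\bullet X=b_i\ \ (i=1,\dots,m),\quad X\succeq0,\tag{1}$$

$$\text{Dual SDP:}\qquad \max_y\ b^Ty\quad\text{s.t. } Z(y):=C-\sum_{i=1}^m y_iA_i\succeq0,\tag{2}$$

where $C,A_i\in\mathcal S^n$.

Table 1: Notation.

| Symbol | Meaning |
|---|---|
| $\mathcal S^n$ | Symmetric matrices of order $n$ |
| $A\bullet B$ | $\operatorname{tr}(A^TB)$ |
| $\lvert x\rvert$ | Euclidean norm of a vector |
| $\lVert A\rVert$, $\lVert A\rVert_F$ | Spectral and Frobenius norms |
| $\langle A,B\rangle_\Xi$, $\lVert A\rVert_\Xi$ | $\operatorname{tr}(\Xi A^TB)$ and its seminorm, for $\Xi\succeq0$ |
| $d$, $q$, $N$ | $m+1$, $k+1$, $n+2$ |
| $\mathbf e_0,\dots,\mathbf e_m$ | Coordinate vectors of $\mathbb R^d$ |

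**Assumption 2.1 (Bounded solution and eigenvalue gap).** *We are given integers $R\ge1$ and $0\le k\le n$, and a number $\rho\in(0,1]$, with the following properties.*

*(a) There are feasible $X^*$ and $y^*$ with $C\bullet X^*=b^Ty^*=:v^*$. Each of $\operatorname{tr}X^*$, $|y^*|$, $|b|$, $\|C\|_F$, and $(\sum_i\|A_i\|_F^2)^{1/2}$ is at most $R$.*

*(b) At most $k$ eigenvalues of $Z(y^*)$ are smaller than $\rho$.*

Part (b) concerns just one optimal solution. It holds with $k=\dim\ker Z(y^*)$ and a suitable $\rho$. It places no condition on the rank or the small eigenvalues of $X^*$.

For $0<\epsilon\le1/16$, we call $y$ an *$\epsilon$-solution* if $Z(y)\succeq-\epsilon I$ and $|b^Ty-v^*|\le\epsilon$. Our bounds use

$$L=k+\log_2(2mnR/\rho),\qquad L_\epsilon=\log_2\bigl(L+\log_2(1/\epsilon)\bigr).$$

We work with an exact penalty form of (2), in the variable $z=(z_0,y)\in\mathbb R^d$:

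$$\max\ z_0\quad\text{s.t. } S(z):=\operatorname{diag}(0,Z(y),1)+\Bigl(\frac{b^Ty}{2R}-z_0\Bigr)I\succeq0.\tag{3}$$

The linear part $\dot S$ of $S$ satisfies $\dot S(\mathbf e_0)=-I$ and $\|\dot S(h)\|\le3R|h|$.

**Lemma 2.1 (Penalty form).** *Under Assumption 2.1(a), the point $z^*=(v^*/(2R),y^*)$ solves (3), and $|z^*|\le2R$. If $z$ is feasible for (3) and $z_0\ge z_0^*-\epsilon/(2R)$, then $y$ is an $\epsilon$-solution. If (b) also holds, at most $q$ eigenvalues of $S(z^*)$ are smaller than $\rho$.*

*Proof.* Let $a=\max(0,-\lambda_{\min}(Z(y)))$. Then $v^*-b^Ty=X^*\bullet Z(y)\ge-Ra$. Thus every feasible $z$ satisfies

$$z_0\le\frac{b^Ty}{2R}-a\le z_0^*-\frac a2.$$

Since $S(z^*)=\operatorname{diag}(0,Z(y^*),1)$ and $|v^*|\le R^2$, the claims about $z^*$ follow. If $z_0\ge z_0^*-\epsilon/(2R)$, the same inequalities give $a\le\epsilon/R$ and $v^*-\epsilon\le b^Ty\le v^*+Ra$. □

## 3 Constraint-reduced SDP Method

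### 3.1 Active and Inactive Rows

We fix the constants

$$\alpha=\frac1{600q},\qquad\delta=\alpha^3,\qquad\pi_0=\frac{2(q+1)4^q}{\rho},\qquad r=\frac{\delta}{6RN\pi_0},\tag{4}$$

$$\eta=\frac{\epsilon r}{100R^2},\qquad\xi=\alpha^2\eta^3,\qquad J=(d+1)\Bigl(2+2\Bigl\lceil\log_2\log_2\frac{10R}{\xi}\Bigr\rceil\Bigr).\tag{5}$$

Here $r$ is a trust-region radius, which does not depend on $\epsilon$. The algorithm selects individual rows as active, using the following lemma.

**Lemma 3.1 (Selection of rows).** *Given a positive definite $H\in\mathcal S^N$, we can find one of the following in $O(n^3)$ operations:*

*(i) an orthogonal projector $\Pi$ of rank $q+1$ with $\Pi\bullet H\le\rho/2$;*

*(ii) $q$ rows whose deletion, with the corresponding columns, leaves a matrix $H_{22}\succeq I/(N\pi_0)$.*

*Proof.* See Appendix. □

Suppose that $H=S(c)+\frac r2I\succ0$ at a point $c$ and that (ii) occurs. We call the deleted rows *active* and order them first. Define

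$$T(x)=\frac1rS(c+rx)=\begin{bmatrix}T_{11}(x)&T_{12}(x)\\T_{21}(x)&T_{22}(x)\end{bmatrix},\qquad M_0=T_{22}(0).$$

The linear part of $T$ is again $\dot S$. By (4),

$$T(0)+\tfrac12I\succ0,\qquad M_0\succeq\frac{3R}{\delta}I,\qquad\|M_0^{-1/2}\dot S_{22}(h)M_0^{-1/2}\|\le\delta|h|.\tag{6}$$

The *local problem* at $c$ is

$$\max\ f(x):=x_0-\eta|x|^2\quad\text{s.t. } T(x)\succeq0,\quad|x|\le1.\tag{7}$$

It is strictly feasible, since $T(-\frac34\mathbf e_0)\succ\frac14I$.

### 3.2 Constraint-reduced Algorithm

For $G\in\mathbb R^{(N-q)\times q}$, let

$$W(G)=\begin{bmatrix}I\\G\end{bmatrix},\qquad Y(x,G)=T_{21}(x)+T_{22}(x)G.$$

For $|x|\le1$, the equation $Y(x,G)=0$ has the unique solution $G(x)=-T_{22}(x)^{-1}T_{21}(x)$. At an inner iterate $p$ with $|p|\le1$, we set $M=T_{22}(p)$. The derivative of $G$ at $p$ is

$$K(h)=-M^{-1}\bigl(\dot S_{21}(h)+\dot S_{22}(h)G(p)\bigr).$$

We collect the value and the derivatives in

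$$V=\begin{bmatrix}I&0&\cdots&0\\G(p)&K(\mathbf e_0)&\cdots&K(\mathbf e_m)\end{bmatrix},$$

which has $(m+2)(k+1)$ columns. The *reduced problem* at $p$ is

$$\max\ f(x)\quad\text{s.t. } V^TT(x)V\succeq0,\quad|x|\le1.\tag{8}$$

This is a relaxation of (7). If the data are block diagonal, $V$ vanishes on every block that has no active row. Those blocks drop out of (8), as inactive blocks drop out of the Schur complement in [1, 2].

Algorithm 1 places the local problem inside the ellipsoid method. The use of optimization over a small ball as an oracle follows Carmon et al. [15].

---

**Algorithm 1** SDP:RowReduced

1. Input: $A_i$, $b$, $C$; the parameters $k$, $\rho$, $R$; the tolerance $\epsilon$.
2. Run the central-cut ellipsoid method in $\mathbb R^d$ from the ball of radius $3R$ about $0$. At each center $c$, compute $g$ by the first applicable rule, and keep the half-space $g^T(z-c)\ge0$.

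   (a) If $|c|>3R$, set $g=-c$.

   (b) If $H=S(c)+\frac r2I$ is not positive definite, find $w\ne0$ with $w^THw\le0$. Let $g$ be the gradient of $z\mapsto w^TS(z)w/|w|^2$.

   (c) If Lemma 3.1 gives case (i), let $g$ be the gradient of $z\mapsto\Pi\bullet S(z)$.

   (d) **(Inner iteration)** Otherwise, set $p^0=0$.

   - i. For $j=0,\dots,J-1$, form (8) at $p=p^j$. Let $p^{j+1}$ be a feasible point of (8) whose value is within $\xi$ of its optimum.
   - ii. If $|p^J|<1/2$, stop and return the $y$-part of $c+rp^J$. Otherwise, set $g=p^J$.

---

## 4 Polynomial and Doubly Logarithmic Convergence

We first bound the number of outer iterations, assuming that the inner iteration is accurate. We then prove that $J$ inner steps give this accuracy. Let $\bar x$ be the unique solution of (7), and put $\bar f=f(\bar x)$ and $\bar G=G(\bar x)$.

### 4.1 Polynomial Convergence

**Lemma 4.1 (Multipliers).** *There are $\bar\Xi\succeq0$ in $\mathcal S^q$ and $\bar\lambda\ge\eta$ such that $\bar X=W(\bar G)\bar\Xi W(\bar G)^T$ satisfies, for all $x\in\mathbb R^d$,*

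$$x_0+\bar X\bullet T(x)=\bar x_0+2\bar\lambda\bar x^T(x-\bar x),\tag{9}$$

$$f(x)+(\bar\lambda-\eta)(1-|x|^2)+\bar X\bullet T(x)=\bar f-\bar\lambda|x-\bar x|^2.\tag{10}$$

*Moreover, $\operatorname{tr}\bar X\le8$ and $\operatorname{tr}\bar\Xi+\bar\lambda\le9$. If $|\bar x|<1$, then $\bar\lambda=\eta$.*

*Proof.* Strict feasibility gives multipliers $\bar X\succeq0$ and $\nu\ge0$ for the two constraints of (7). Set $\bar\lambda=\eta+\nu$. Stationarity and complementarity give (9), (10), and the last claim. The second block row of $T(\bar x)\bar X=0$ gives the stated form of $\bar X$, with $\bar\Xi=\bar X_{11}$. At $x=-\frac34\mathbf e_0$ we have $f(x)\ge-1$, and $\bar f\le1$. Hence (10) gives $\frac7{16}\nu+\frac14\operatorname{tr}\bar X\le2$, which implies both bounds. □

**Lemma 4.2 (Outer iteration).** *Suppose that Assumption 2.1 holds and that every execution of step 2(d) gives $|p^J|\le1$ and $|p^J-\bar x|\le\eta$. Then the algorithm stops within $O(m^2L)$ outer iterations and returns an $\epsilon$-solution.*

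*Proof.* We claim that every cut has $g\ne0$ and

$$g^T(z^*-c)\ge\frac r{8R}|g|.\tag{11}$$

In (a), this follows from $|z^*|\le2R$. In (b), the left side is at least $r/2$, and $|g|\le3R$. In (c), Ky Fan's principle and Lemma 2.1 give $\Pi\bullet S(z^*)\ge\rho$. The left side is then at least $\rho/2$, and $|g|\le3R(q+1)$. In both (b) and (c), $g_0<0$.

In (d), let $x^\circ=(z^*-c)/r$, so that $|x^\circ|\le5R/r$. The point $c+r\bar x$ is feasible for (3), and $T(x^\circ)\succeq0$. By (9),

$$0\le x_0^\circ-\bar x_0\le2\bar\lambda\,\bar x^T(x^\circ-\bar x).\tag{12}$$

If $|p^J|\ge1/2$, it follows that

$$(p^J)^Tx^\circ\ge|\bar x|^2-\eta|x^\circ|\ge(\tfrac12-\eta)^2-\tfrac1{20}\ge\tfrac18,$$

which proves (11).

Thus all cuts preserve the ball of radius $r/(8R)$ about $z^*$. They preserve half this radius if the normals in (b)–(d) are scaled and rounded to $O(L)$ bits. The volume bound for the ellipsoid method with rounding [16, Theorem 3.2.1] limits the number of cuts to $O(d^2\log(dR/r))=O(m^2L)$. The ellipsoid updates take $\mathrm{poly}(m,L)$ operations.

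At termination $|\bar x|<1$, so $\bar\lambda=\eta$. Then (12) gives $z_0^*-(c_0+r\bar x_0)\le10R\eta$. The point $c+rp^J-3Rr\eta\,\mathbf e_0$ is feasible for (3), with objective at least $z_0^*-14R\eta$. Since $14R\eta\le\epsilon/(2R)$, Lemma 2.1 applies. □

### 4.2 Doubly Logarithmic Convergence

The map $\bar Y(h):=Y(\bar x+h,\bar G)$ is linear, because $Y(\bar x,\bar G)=0$. We measure errors in the norm given by the Hessian of the Lagrangian:

$$\|h\|_*^2=\bar\Xi\bullet\bigl(\bar Y(h)^TM_0^{-1}\bar Y(h)\bigr)+\bar\lambda|h|^2,\qquad e(x)=\|x-\bar x\|_*.$$

Let $\sigma_1^2,\dots,\sigma_d^2$ be the eigenvalues of this quadratic form, with $\sigma_i>0$. Its first term is at most $\|M_0^{-1}\|\,\|\dot S(h)\|^2\operatorname{tr}\bar X\le24\delta R|h|^2$. Therefore

$$\eta\le\sigma_i^2\le10R.\tag{13}$$

For the current iterate $p$, write $e=e(p)$ and $\tau=\alpha e$. Let $\sigma_-$ be the largest $\sigma_i\le\tau$, or $0$ if there is none. Let $\sigma_+$ be the smallest $\sigma_i>\tau$, or $\infty$ if there is none. Define $\beta\ge0$ by

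$$\beta^2=\sigma_-^2+\tau^3/\sigma_+.$$

These quantities appear only in the analysis.

**Condition 4.1 (Requirement on an inner step).** *The next iterate $p^+$ satisfies $|p^+|\le1$ and $e(p^+)^2\le30000\,q^2(\beta^2+\xi)$.*

Lemma 4.3 shows that the reduced problem meets this condition, and Lemma 4.4 turns the condition into a step count. We first record some identities.

Congruence of $T$ by $\operatorname{diag}(I,M_0^{-1/2})$ multiplies $G$ and $K$ by $M_0^{1/2}$, and $Y$ by $M_0^{-1/2}$. It leaves $W^TTW$, $\bar\Xi$, $e$, and (8) unchanged. In the remaining estimates we therefore take

$$M_0=I,\qquad\|\dot S_{22}(h)\|\le\delta|h|.$$

For any $G=\bar G+E$ and $x=\bar x+v$, expansion gives

$$\bar\Xi\bullet\bigl(W(G)^TT(x)W(G)\bigr)=\bar X\bullet T(x)+2\langle E,\bar Y(v)\rangle_{\bar\Xi}+\langle E,T_{22}(x)E\rangle_{\bar\Xi}.\tag{14}$$

Put $u=\bar x-p$, $\Delta=\bar G-G(p)$, and $E(h)=G(p)+K(h)-\bar G$. The definitions give $M\Delta=-\bar Y(u)$ and $MK(h)=-\bar Y(h)+\dot S_{22}(h)\Delta$. Hence

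$$\|\Delta\|_{\bar\Xi}\le\frac e{1-\delta},\qquad ME(h)=\bar Y(u-h)+\dot S_{22}(h)\Delta.\tag{15}$$

Finally, let $Q$ be the orthogonal projector onto the eigenspaces with $\sigma_i>\tau$. Then

$$|Qh|\le\frac{\|h\|_*}{\sigma_+},\qquad\|(I-Q)h\|_*\le\sigma_-|h|,\qquad\frac{\delta e^2}{\sigma_+}\le\alpha\beta,\qquad\frac{\delta e}{\sigma_+}\le\alpha^2.\tag{16}$$

The last two bounds use $\delta=\alpha^3$ and $\tau<\sigma_+$.

**Lemma 4.3 (After a reduced step).** *The point $p^+$ computed in step 2(d)-i satisfies Condition 4.1.*

*Proof.* Write $v=p^+-\bar x$ and $e_+=e(p^+)$. Since (8) is a relaxation, $f(p^+)\ge\bar f-\xi$. By (10),

$$\bar X\bullet T(p^+)\le\xi-\bar\lambda|v|^2.$$

For every $h$, the columns of $W(G(p)+K(h))$ lie in the range of $V$. So (14) is nonnegative at $x=p^+$ and $E=E(h)$. Completing the square gives

$$e_+^2\le\xi+\|E+\bar Y(v)\|_{\bar\Xi}^2+\delta\|E\|_{\bar\Xi}^2.\tag{17}$$

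We choose $h=Q(u+v)$, which leaves out the directions of small curvature. Since $|u+v|=|p^+-p|\le2$, (15) and (16) give

$$\begin{aligned}\|ME+\bar Y(v)\|_{\bar\Xi}&\le\|(I-Q)(u+v)\|_*+\delta|h|\,\|\Delta\|_{\bar\Xi}\\&\le2\sigma_-+\frac{2\delta e(e+e_+)}{\sigma_+}\ \le\ 3\beta+2\alpha^2e_+.\end{aligned}$$

Because $\|M-I\|\le\delta$ and $\|\bar Y(v)\|_{\bar\Xi}\le e_+$, we obtain

$$\|E\|_{\bar\Xi}\le6\beta+3e_+,\qquad\|E+\bar Y(v)\|_{\bar\Xi}\le4\beta+3\alpha^2e_+.$$

Now (17) gives $e_+^2\le\xi+33\beta^2+e_+^2/50$. Thus $e_+^2\le34(\beta^2+\xi)$. □

**Lemma 4.4 (Number of inner steps).** *If every inner step satisfies Condition 4.1, then $|p^J-\bar x|\le\eta$.*

*Proof.* Let $\tau_j=\alpha e(p^j)$, and take $\sigma_\pm$ at $\tau_j$. Since $30000q^2\alpha^2=1/12$,

$$\tau_{j+1}\le\tfrac12\max\Bigl(\sigma_-,\ \tau_j^{3/2}\sigma_+^{-1/2},\ \sqrt\xi\Bigr)\le\tfrac12\max(\tau_j,\sqrt\xi).\tag{18}$$

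So $\tau_j$ decreases until it is at most $\sqrt\xi$, and then it stays there.

Group the indices with $\tau_j>\sqrt\xi$ by the number of $\sigma_i$ that are at most $\tau_j$. There are at most $d+1$ groups. Each consists of consecutive indices and has fixed $\sigma_\pm$.

If $j$ and $j+1$ belong to the same group, then $\tau_{j+1}\ge\max(\sigma_-,\sqrt\xi)$. The first maximum in (18) must then be attained by its middle term. Thus $\sigma_+<\infty$, and $a_j=\log_2(\sigma_+/\tau_j)>0$ satisfies

$$a_{j+1}\ge1+\tfrac32a_j.$$

By (13), $a_j\le\log_2(10R/\xi)$ throughout the group. A group therefore has at most $2+2\log_2\log_2(10R/\xi)$ members, and $\tau_J\le\sqrt\xi$. Finally,

$$\eta|p^J-\bar x|^2\le e(p^J)^2\le\xi/\alpha^2=\eta^3.\qquad\square$$

**Theorem 4.1 (Doubly logarithmic convergence).** *Under Assumption 2.1, SDP:RowReduced returns an $\epsilon$-solution after $O(m^2L)$ outer iterations and $O(m^3LL_\epsilon)$ reduced problems (8), each with a matrix inequality of order $(m+2)(k+1)$. A reduced problem can be formed in $O(n^3)+n^2\,\mathrm{poly}(m,k)$ operations and solved to the required accuracy in $\mathrm{poly}(m,L,\log(1/\epsilon))$ operations.*

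*Proof.* The counts follow from Lemmas 4.2–4.4 and $J=O(mL_\epsilon)$. Forming (8) takes one factorization of $M$ and products with matrices of $\mathrm{poly}(m,k)$ columns. The feasible set of (8) lies in the unit ball and contains the ball of radius $1/(12R)$ about $-\frac34\mathbf e_0$. The ellipsoid method therefore solves (8) within the stated bound. □

Assumption 2.1(b) was used only for the cut in step 2(c). If the algorithm stops, its answer is correct under (a) alone. An unknown $\rho$ can thus be handled by starting from $\rho=1/2$ and squaring $\rho$ whenever the bound on outer iterations is exceeded.

## 5 Exact Solution with Few Small Eigenvalues

In Theorem 4.1, the work inside a reduced problem still grows with $\log(1/\epsilon)$. We now replace (8) by an algebraic problem whose number of variables depends only on $k$. As in algorithms for few quadratic constraints [17], the remaining variables are expressed through the multipliers.

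### 5.1 Algebraic Step

Let $\Theta$ be the set of $\theta=(\Xi,\lambda,\kappa,\mu)$ with $\Xi\in\mathcal S^q$ and

$$\Xi\succeq0,\qquad\lambda\ge\eta,\qquad\operatorname{tr}\Xi+\lambda\le9,\qquad\kappa>0,\qquad\mu\ge0.$$

For $B\succ0$, define the strictly concave quadratic function

$$F_\theta(x;G,B)=f(x)+(\lambda-\eta)(1-|x|^2)+\Xi\bullet\Bigl(W(G)^TT(x)W(G)-Y(x,G)^TB^{-1}Y(x,G)\Bigr).$$

At the iterate $p$, each $\theta$ determines the following objects. Both maximizations are over $\mathbb R^d$.

- $h_\theta$ maximizes $F_\theta(p+h;G(p),M)-\kappa|h|^2$. This is a regularized Newton step, and we set $G_\theta=G(p)+K(h_\theta)$.
- $x_\theta$ and $U_\theta$ are the maximizer and the maximum of $F_\theta(x;G_\theta,2M_0)+\mu(1-|x|^2)$.

We also define two nonnegative functions by

$$\ell_\theta(x)^2=\|M_0^{-1/2}Y(x,G_\theta)\|_\Xi^2+\lambda|x-x_\theta|^2,\qquad e_\theta(x)^2=\|M_0^{-1/2}Y(x,\bar G)\|_\Xi^2+\lambda|x-\bar x|^2.$$

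The first square is a computable quadratic function of $x$. The second is unknown but linear in $(\Xi,\lambda)$, and it equals $e(x)^2$ at $(\bar\Xi,\bar\lambda)$.

**Lemma 5.1 (Error estimates).** *Let $\gamma_\theta=U_\theta-\bar f$.*

*(i) For all $\theta\in\Theta$ and $|x|\le1$, we have $\gamma_\theta\ge0$ and $|\ell_\theta(x)-e_\theta(x)|\le2\sqrt{\gamma_\theta}$.*

*(ii) Some $\bar\theta=(\bar\Xi,\bar\lambda,\kappa,\mu)\in\Theta$ has $\gamma_{\bar\theta}\le40\beta^2$.*

*Proof.* See Appendix. □

Neither $\bar\theta$ nor $\bar f$ is known. We therefore seek a point consistent with all the estimates at once, in the spirit of Lepskii's selection rule [18].

Let $s=q(q+1)/2+1$. A *candidate* $\omega$ consists of $\theta_1,\dots,\theta_s\in\Theta$ and weights $w_0\ge0$, $w_1,\dots,w_s>0$. It defines

$$x(\omega)=\operatorname*{argmin}_{x\in\mathbb R^d}\Bigl(w_0|x|^2+\sum_{i=1}^sw_i\ell_{\theta_i}(x)^2\Bigr).$$

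For real $t$, the pair $(\omega,t)$ is *admissible* if

$$|x(\omega)|\le1\qquad\text{and}\qquad\ell_\theta(x(\omega))^2\le72s\,(U_\theta-t)\quad\text{for all }\theta\in\Theta.\tag{19}$$

It is *maximal* if, in addition, no pair $(\omega',t+\xi)$ is admissible.

---

**Algorithm 2** SDP:RowReducedAlgebraic

Same as SDP:RowReduced, except for step 2(d)-i. There, let $p^{j+1}$ be a point of the unit ball within distance $\xi/(10R)$ of $x(\omega)$, for a maximal pair $(\omega,t)$ at $p=p^j$.

---

**Lemma 5.2 (After an algebraic step).** *Maximal pairs exist, and the step of Algorithm 2 satisfies Condition 4.1.*

*Proof.* We first construct an admissible pair with $t=\bar f-\xi$. The vectors $(\Xi,\lambda)/(\gamma_\theta+\xi)$ form a bounded set that spans $\mathcal S^q\times\mathbb R\cong\mathbb R^s$. Choose $\theta_1,\dots,\theta_s$ whose vectors have at least half the supremum of the absolute determinant. By Cramer's rule, every vector of the set is a combination of these with coefficients in $[-2,2]$. This is a barycentric spanner [19].

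Put $w_i=1/(\gamma_{\theta_i}+\xi)$. Since $e_\theta(x)^2$ is nonnegative and linear in $(\Xi,\lambda)$,

$$\frac{e_\theta(x)^2}{\gamma_\theta+\xi}\le2\sum_iw_ie_{\theta_i}(x)^2\qquad\text{for all }\theta\text{ and }x.\tag{20}$$

Let $\hat x$ minimize $\sum_iw_i\ell_{\theta_i}^2$ over the unit ball. Then $\hat x=x(\omega)$, where $w_0$ is the multiplier of the ball. Comparison with $\bar x$ and Lemma 5.1(i) give $\sum_iw_i\ell_{\theta_i}(\hat x)^2\le4s$. The same lemma gives, on the unit ball,

$$e_\theta^2\le2\ell_\theta^2+8\gamma_\theta,\qquad\ell_\theta^2\le2e_\theta^2+8\gamma_\theta.\tag{21}$$

Hence $\sum_iw_ie_{\theta_i}(\hat x)^2\le16s$. By (20) and (21), $\ell_\theta(\hat x)^2\le72s(\gamma_\theta+\xi)$ for every $\theta$. So $(\omega,\bar f-\xi)$ is admissible.

Admissible values of $t$ are bounded above by any $U_\theta$, so maximal pairs exist. Decreasing $t$ preserves admissibility, so every maximal pair has $t>\bar f-2\xi$. For such a pair, apply (19) and (21) at $\bar\theta$:

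$$e(x(\omega))^2\le144s(\gamma_{\bar\theta}+2\xi)+8\gamma_{\bar\theta}\le6080s\beta^2+288s\xi.$$

By (13), moving a distance $\xi/(10R)$ changes $e$ by at most $\sqrt\xi$. Thus $e(p^+)^2\le12160s(\beta^2+\xi)$, and $s\le2q^2$. □

### 5.2 Arithmetic Complexity

We use the following known results on real algebraic computation.

**Lemma 5.3 (Real algebraic computation).** *Consider a first-order formula over the reals with $l\ge2$ variables in total and a bounded number of quantifier blocks. Let its number of atoms and its degrees be at most $D\ge2$, and suppose that it defines a nonempty set $\Omega$. Let $g_1,\dots,g_D$ be rational functions of degree at most $D$, with nonzero denominators and values in $[-1,1]$ on $\Omega$. For $0<\zeta\le1/16$, their values at one common point of $\Omega$ can be approximated within $\zeta$ in $D^{l^{O(1)}}\log\log(1/\zeta)$ operations.*

*Proof.* Quantifier elimination and sampling [20, Theorems 14.16 and 13.22] produce a real univariate representation of a point of $\Omega$. Its degree and cost are $D^{l^{O(1)}}$. Each required value is then the unique solution of a formula with one free and one quantified variable. Renegar's algorithm [21] approximates a solution in $[-1,1]$ of such a formula with a cost polynomial in its size and degree, times $\log\log(1/\zeta)$. □

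**Theorem 5.1 (Arithmetic complexity).** *Under Assumption 2.1, SDP:RowReducedAlgebraic returns an $\epsilon$-solution in*

$$(m+1)^{(k+2)^{O(1)}}\,(nL)^{O(1)}\,L_\epsilon^2$$

*operations. For fixed $k$, this is polynomial in $n$, $m$, $\log(R/\rho)$, and $\log\log(1/\epsilon)$.*

*Proof.* Lemmas 5.2, 4.4, and 4.2 give correctness and $O(m^3LL_\epsilon)$ inner steps. It remains to implement one step.

The vectors $h_\theta$, $x_\theta$, and $x(\omega)$ solve three successive positive definite linear systems of order $d$. The coefficients of each system are polynomials of bounded degree in the parameters and the preceding solutions. These polynomials can be formed in $\mathrm{poly}(n,m)$ operations, using $M^{-1}$ and $M_0^{-1}$ but no square roots.

By Cramer's rule, $U_\theta$, $x(\omega)$, and $\ell_\theta(x(\omega))^2$ are rational functions of degree $\mathrm{poly}(m,k)$ in $O(q^4)$ variables, with nonvanishing denominators. Division-free determinant evaluation gives their coefficients within the stated bound.

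The condition $\Xi\succeq0$ is expressed by the signs of the coefficients of its characteristic polynomial. Maximality is therefore a formula with $O(q^4)$ variables and two quantifier blocks. Lemma 5.3 approximates $x(\omega)$ within distance $\zeta=\xi/(20R)$. Division by $1+\zeta$ puts the result in the unit ball, within $2\zeta$ of $x(\omega)$. Finally, $\log\log(d/\zeta)=O(L_\epsilon)$. □

**Corollary 5.1 (Exact comparison).** *Fix $k$. Suppose that Assumption 2.1 holds and that $1/\rho$ and the entries of $A_i$, $b$, and $C$ are integers. Let $a$ be rational, and let $\mathcal B$ be the total bit length of these data, $R$, and $a$. Then we can decide whether $v^*<a$, $v^*=a$, or $v^*>a$ in $\mathrm{poly}(\mathcal B)$ operations.*

*Proof.* We use a separation bound as in [11]. The number $v^*-a$ is the right endpoint of $\{b^Ty-a:Z(y)\succeq0\}$. By quantifier elimination [20, Theorem 14.16], this set is described by univariate integer polynomials with coefficients of bit length $\mathrm{poly}(\mathcal B)(n+1)^{O(m)}$. The endpoint is a root of a nonzero one.

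By Cauchy's root bound, there is an integer $j=\mathrm{poly}(\mathcal B)$ such that either $v^*=a$ or $|v^*-a|>2\epsilon$, where $\epsilon=2^{-2^j}$. Compute $\epsilon$ by $j$ squarings and apply Theorem 5.1. Then $v^*=a$ exactly when $|b^Ty-a|\le\epsilon$. Otherwise, $b^Ty-a$ has the sign of $v^*-a$. □

The algorithm uses only rational constants. By [22], it can be simulated in polynomial time with an oracle for PosSLP, the problem of deciding whether an arithmetic circuit computes a positive integer.

For some problems, Assumption 2.1 follows from the sparsity pattern. The next result includes the max-cut relaxation on grids of fixed width with nonzero integer weights.

**Corollary 5.2 (Band matrices).** *Fix $k\ge1$. Let $C$ be a symmetric integer matrix of order $n>k$, with $C_{ij}=0$ for $|i-j|>k$ and $C_{ij}\ne0$ for $|i-j|=k$. Then $\min\{C\bullet X:X\succeq0,\ X_{ii}=1\text{ for all }i\}$ can be compared exactly with a rational number in a number of operations polynomial in the input length.*

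*Proof.* Both problems are strictly feasible, so an optimal pair exists. We have $\operatorname{tr}X^*=n$ and $y_i^*=(CX^*)_{ii}$, so we may take $R=n\sum_{i,j}|C_{ij}|$.

The submatrix of $Z(y^*)$ with rows $1,\dots,n-k$ and columns $k+1,\dots,n$ is triangular with a nonzero integer diagonal. Its singular values have product at least $1$, and each is at most $2R$. Hence $Z(y^*)$ has at least $n-k$ eigenvalues not smaller than $\rho=(2R)^{-n}$. Corollary 5.1 applies. □

Our bounds are only logarithmic in $1/\rho$. The last result shows that the general problem is contained in this dependence, even for $k=1$.

**Proposition 5.1 (Role of the gap).** *Suppose that, under Assumption 2.1 with $k=1$, the value $v^*$ can be approximated within $\epsilon$ in a number of operations polynomial in $n$, $m$, $\log R$, and $\log\log(1/(\rho\epsilon))$. Then the same is possible under Assumption 2.1(a) alone, with a bound polynomial in $n$, $m$, $\log R$, and $\log\log(1/\epsilon)$.*

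*Proof.* Append the constraints $R\pm y_i\ge0$ to (2). This preserves $v^*$ and part (a), after $R$ is enlarged by a factor polynomial in $m$. Form $S$ as in (3), and set $\rho=\epsilon/(4RN)$ and $w=\operatorname{vec}(I_N)$. Consider

$$\max\ z_0\quad\text{s.t. } S(z)\otimes I_N-\rho ww^T\succeq0.$$

Testing with vectors $a\otimes a$ shows that every feasible $z$ has $S(z)\succeq\rho I$. By interlacing, the new slack has at most one eigenvalue below $\rho$.

The point $z^*-N\rho\,\mathbf e_0$ is feasible, so $2R$ times the new optimal value is within $\epsilon/2$ of $v^*$. By Lemma 2.1 and the appended constraints, the feasible points at least as good as this one have norm at most $R\,\mathrm{poly}(m)$. The maximum is therefore attained. Strict feasibility gives an optimal multiplier, which has trace $1$. The new problem thus satisfies Assumption 2.1 with $k=1$ and a bound $R\,\mathrm{poly}(m,n)$. It suffices to approximate its value within $\epsilon/(4R)$. □

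## 6 Conclusions

We extended constraint reduction from diagonal blocks to the rows of an arbitrary slack matrix. For an SDP with a bounded optimal pair and an eigenvalue gap, a doubly logarithmic number of reduced problems suffices, however degenerate the problem is inside the kernel of the slack. When the number of small eigenvalues is fixed, the total arithmetic cost is polynomial in $\log\log(1/\epsilon)$. For integer data with $R$ and $1/\rho$ of polynomial bit length, this gives exact decisions in polynomially many operations.

These are complexity results. The constants are conservative, we have not run experiments, and the algorithms return only the dual solution and the value. We do not claim a polynomial bit complexity, since the numbers in Corollary 5.1 can be exponentially long.

It would be interesting to remove $k$ from the exponent in Theorem 5.1. It would also be useful to replace the outer ellipsoid method by a primal-dual IPM.

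## A Appendix: Proofs

*Proof of Lemma 3.1.* We use the standard estimate for pivoted Cholesky factorization [23]. Perform $q+1$ steps of symmetric Gaussian elimination on $P=H^{-1}$, always pivoting on the largest remaining diagonal entry. The pivots satisfy $\pi_1\ge\dots\ge\pi_{q+1}>0$.

Suppose that $\pi_{q+1}<\pi_0$, and delete the first $q$ pivot rows and columns from $H$. The Schur complement of $P$ after $q$ steps equals $H_{22}^{-1}$. Its trace is less than $N\pi_0$, which gives (ii).

Suppose that $\pi_{q+1}\ge\pi_0$. Let $P_1$ be the principal submatrix of $P$ on the pivot indices. Then $P_1=\Lambda\operatorname{diag}(\pi_i)\Lambda^T$, where $\Lambda$ is unit lower triangular with entries in $[-1,1]$. The absolute row and column sums of $\Lambda^{-1}$ are at most $2^q$, so $P_1\succeq4^{-q}\pi_0I$.

Let $B$ consist of the $q+1$ pivot columns of $P$. For every vector $a$,

$$(Ba)^TH(Ba)=a^TP_1a\le\frac{4^q}{\pi_0}|P_1a|^2\le\frac{4^q}{\pi_0}|Ba|^2.$$

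Hence $\Pi=B(B^TB)^{-1}B^T$ satisfies $\Pi\bullet H\le(q+1)4^q/\pi_0=\rho/2$. □

*Proof of Lemma 5.1.* The functions $F_\theta$, $\ell_\theta$, and $e_\theta$ are unchanged by the congruence of Sect. 4.2, so we take $M_0=I$.

(i) Put $E=G_\theta-\bar G$ and $\bar M=T_{22}(\bar x)$. Then $Y(\bar x,G_\theta)=\bar ME$. The matrix paired with $\Xi$ in $F_\theta(\bar x;G_\theta,2I)$ is

$$W(\bar G)^TT(\bar x)W(\bar G)+E^T\bigl(\bar M-\tfrac12\bar M^2\bigr)E\ \succeq\ \frac{1-\delta^2}2E^TE.$$

The quadratic function that defines $U_\theta$ has Hessian at most $-2\lambda I$. Evaluating it at $\bar x$ gives

$$\gamma_\theta\ge\frac{1-\delta^2}2\|E\|_\Xi^2+\lambda|\bar x-x_\theta|^2.$$

For $|x|\le1$, we have $Y(x,G_\theta)-Y(x,\bar G)=T_{22}(x)E$ with $\|T_{22}(x)\|\le1+\delta$. The triangle inequality gives

$$|\ell_\theta(x)-e_\theta(x)|^2\le(1+\delta)^2\|E\|_\Xi^2+\lambda|\bar x-x_\theta|^2\le4\gamma_\theta.$$

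(ii) Take $(\Xi,\lambda)=(\bar\Xi,\bar\lambda)$, as Lemma 4.1 allows. For any $G=\bar G+E$, any $x=\bar x+v$, and $B\succ0$, write $Y=Y(x,G)=\bar Y(v)+T_{22}(x)E$. Combining (10) and (14) and completing the square gives

$$F_\theta(x;G,B)=\bar f-\bar\lambda|v|^2-\|B^{1/2}(E-B^{-1}Y)\|_{\bar\Xi}^2+\langle E,(B-T_{22}(x))E\rangle_{\bar\Xi}.\tag{22}$$

First apply (22) with $x=p+h$, $G=G(p)$, and $B=M$. Here $E=-\Delta$ and $Y=-MK(h)$. So $h_\theta$ minimizes

$$\Psi(h)=\bar\lambda|h-u|^2+\|M^{1/2}E(h)\|_{\bar\Xi}^2+\langle\Delta,\dot S_{22}(h)\Delta\rangle_{\bar\Xi}+\kappa|h|^2.$$

By (15), the third term has absolute value at most $2\delta e^2|h|$.

If $e=0$, then $u=0$ and $\Delta=0$, so $h_\theta=0$ and $G_\theta=\bar G$ for any $\kappa>0$. If $e>0$, then $\beta>0$, and we choose $\kappa=\delta^2e^4/\beta^2$. For every $h$,

$$\Psi(h)\ge(1-\delta)\|E(h)\|_{\bar\Xi}^2-\beta^2.$$

At $h=Qu$, (15) and (16) give

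$$|h|\le\frac e{\sigma_+},\qquad\|u-h\|_*\le2\sigma_-,\qquad\|ME(h)\|_{\bar\Xi}\le2\sigma_-+\frac{2\delta e^2}{\sigma_+}\le3\beta.$$

Also $\delta e^3/\sigma_+=\tau^3/\sigma_+\le\beta^2$. The four terms of $\Psi(Qu)$ are therefore at most $4\beta^2$, $10\beta^2$, $2\beta^2$, and $\beta^2$. Since $\Psi(h_\theta)\le\Psi(Qu)$, in both cases

$$\|G_\theta-\bar G\|_{\bar\Xi}^2=\|E(h_\theta)\|_{\bar\Xi}^2\le19\beta^2.$$

The matrix $G_\theta$ does not depend on $\mu$, so we may choose $\mu=\|G_\theta-\bar G\|_{\bar\Xi}^2$. Now apply (22) with $G=G_\theta$ and $B=2I$. For all $x\in\mathbb R^d$,

$$F_\theta(x;G_\theta,2I)+\mu(1-|x|^2)\le\bar f+\mu\bigl(2+\delta|x|-|x|^2\bigr)\le\bar f+40\beta^2.\qquad\square$$
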